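# Nonparametric identification and selection of covariate-dependent latent variables for mixed outcomes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Selection of latent variables from continuous and ordinal outcomes usually rests on normality. We consider latent variables that equal a function of covariates plus an independent disturbance. The regression function, the latent distribution, the error distributions and the outcome transformations are all unknown. Suppose that the covariates shift the latent vector over its whole space. Under regularity conditions, we characterize the loadings and outcome types for which the smallest representation is identified, up to affine changes, for all distributions. For $q\ge2$ latent variables, $q+1$ binary outcomes with loadings in general position suffice. If some latent variable is measured only by ordinal outcomes that load on nothing else, no number of outcomes guarantees identification. For a linear regression on at least two covariates with full support, we also allow random effects and obtain a counting bound for generic identification of the covariance structure. Under further tail and rank conditions, a minimum distance procedure consistently selects the number and types of latent variables in the linear model.

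*Key words:* identifiability, latent variable model, ordinal outcomes, Rasch model, selection of latent variables, unknown link

## 1 Introduction

Traits such as ability or life satisfaction are commonly measured by a few ordinal or continuous outcomes and explained by covariates (Jöreskog & Goldberger, 1975; Muthén, 1984). The analyst wants to know how many traits there are, how the outcomes load on them and which covariates affect them. Zhou *et al.* (2014) posed these questions as a selection problem. Their penalized likelihood classifies each candidate as a latent variable, a manifest variable, a random effect or zero. It assumes normal distributions throughout, and they left the non-normal case for future work.

With ordinal outcomes, it is not evident that the questions still have answers without normality. Standard methods are sensitive to that assumption (Foldnes & Grønneberg, 2019). For binary outcomes without covariates, Cui & Xu (2026) showed that an unrestricted latent distribution leaves the loadings unidentified at almost every parameter value. This holds for every finite number of outcomes, even with a known analytic link, and the latent dimension can also be ambiguous. Their positive results, like those of Douglas (2001), let the number of outcomes grow.

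We show that covariates acting only through the latent variables can restore exact identification, and we determine when they do. Suppose that the covariates shift all $q$ latent variables over $\mathbb R^q$, and that the distributions are regular but unknown. For ordinal outcomes, the smallest representation is identified up to affine changes, for all such distributions, if and only if every loading vector lies in the span of the loading vectors not proportional to it. We give the corresponding characterization for mixed outcomes. Three binary outcomes can thus determine two latent variables, their joint distribution, their regression function and three unknown links. In contrast, the usual design in which each ordinal outcome measures one trait can fail however long the questionnaire is.

We then take the regression to be linear and allow latent variables that the covariates do not reach. With at least two covariates of full support, we prove a generic identification bound that extends the Ledermann bound of factor analysis. Under tail and rank conditions, we also construct a consistent selection procedure.

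Several earlier lines of work are close to ours. Carneiro *et al.* (2003) and Heckman & Navarro (2007) recover error distributions from discrete outcomes by moving the outcome indices independently of one another. We use that device for subsets of outcomes. It is unavailable for the full vector, whose $p$ indices lie in a $q$-dimensional subspace. Schennach (2013) treats a latent variable equal to a covariate plus independent noise, under injectivity conditions that finite-valued outcomes cannot meet. Khan *et al.* (2020) study binary responses with a common factor and separate idiosyncratic errors, using two continuous measurements.

Peress (2012) showed, in a fixed effects model with unknown item-specific links, that the latent scale is identified in several dimensions but not in one. Theorem 1(a) below is a version of that phenomenon. Our main contributions are the separation of the latent distribution from the links in Theorem 1(b), and the converse in Theorem 2. The separation uses characteristic functions in the manner of Kotlarski (1967) and Evdokimov & White (2012).

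Section 2 describes the model and Section 3 gives the identification results. Section 4 presents the selection procedure and Section 5 its large sample properties. Section 6 discusses limitations. Conditions and proofs are in the Appendix.

## 2 General latent variable model

For each subject we observe covariates $Z$ and outcomes $Y=(Y_1,\dots,Y_p)'$, generated by

$$Y_j=g_j(U_j),\qquad U=\alpha\xi+\varepsilon,\qquad \xi=\mu(Z)+e. \tag{2.1}$$

Here $\xi\in\mathbb R^q$, the loading matrix is $\alpha=(\alpha_1,\dots,\alpha_p)'$, and $Z,e,\varepsilon_1,\dots,\varepsilon_p$ are mutually independent. The coordinates of $e$ may be dependent or degenerate. Each $g_j$ is nondecreasing and left-continuous. Outcome $j$ is *ordinal* if $g_j$ takes finitely many values, at least two. It is *continuous* if $g_j$ is continuous and strictly increasing.

For a binary outcome, the law of $\varepsilon_j$ plays the role of the link. Conditionally on their adjustment covariates, the model of Zhou *et al.* (2014) is the case of linear $\mu$, normal $e$ and $\varepsilon$ with diagonal covariance matrices, and identity transformations for the continuous outcomes.

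A *representation* consists of $q$, $\alpha$, $\mu$, the $g_j$ and the laws of $e$ and the $\varepsilon_j$. All of these are unknown. Two representations are *equivalent* if they give the same conditional law of $Y$ given $Z$, almost surely. We mark the second by tildes.

Origins and units cannot be identified. Two representations are *affinely related* if $\tilde q=q$ and

$$\tilde\mu(Z)=A\mu(Z)+a\ \text{ a.s.},\quad \tilde\alpha=D\alpha A^{-1},\quad \tilde e\overset d=Ae+a^*,\quad \tilde\varepsilon\overset d=D\varepsilon+a^{**}, \tag{2.2}$$

with each $\tilde g_j$ equal to $g_j$ expressed in the resulting origin and unit of $U_j$. Here $A$ is invertible, $D$ is diagonal with positive entries, and $a,a^*,a^{**}$ are constant vectors. An error $\varepsilon_j$ can always be renamed a latent variable, so selection concerns competitors with $\tilde q\le q$.

The *design* consists of $\alpha$, the outcome types and the numbers of categories. We take $\alpha$ to have rank $q$ and no zero row. Group the outcomes into *clusters* with proportional loading vectors. A cluster is *isolated* if its loading vectors are outside the span of all the other loading vectors. Equivalently, in suitable coordinates, its outcomes measure a single latent variable that no other outcome measures.

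**Definition.** A design is *adequate* if every isolated cluster contains at least two outcomes, at least one of which is continuous.

For ordinal outcomes, adequacy means that no cluster is isolated.

## 3 Identifiability

### 3.1. Latent variables that are all shifted by covariates

We use conditions 1–3 of Appendix A.2. Condition 1 requires continuous, strictly increasing error distribution functions. Condition 2 requires $\mu(Z)$ to have a positive density on a connected open set $O\subset\mathbb R^q$. Condition 3 excludes characteristic functions that vanish on an open set. No moments are assumed.

Call a representation *analytic* if $x\mapsto\Pr(\alpha x+\alpha e+\varepsilon\le c)$ is real analytic on $\mathbb R^q$ for every $c\in(-\infty,\infty]^p$. This holds for any law of $e$ when the errors are normal or logistic, because those distribution functions are bounded and holomorphic on a strip. It also holds for any errors when $e$ is nondegenerate normal.

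**Theorem 1.** *Suppose that the true representation satisfies conditions 1–2 and has an adequate design. Consider any equivalent representation with $\tilde q\le q$.*

*(a) We have $\tilde q=q$, and $\tilde\mu$ and $\tilde\alpha$ satisfy (2.2).*

*(b) Suppose also that the true representation satisfies condition 3, and that either $O=\mathbb R^q$ or both representations are analytic. Then the two representations are affinely related.*

When $O=\mathbb R^q$, no regularity is asked of the competitor. Among analytic representations, an arbitrarily small open range of $\mu(Z)$ is enough. In particular, for adequate designs, such covariate variation removes the ambiguity found by Cui & Xu (2026) in logistic and probit models, for every latent law allowed by condition 3.

**Theorem 2.** *For every design that is not adequate, there are two equivalent representations with that design which are not affinely related. Both satisfy conditions 1–3 with $O=\mathbb R^q$. They have the same $\alpha$, $\mu$ and $g_j$, but different covariance matrices of $e$.*

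Adequacy is therefore necessary and sufficient for identification over all distributions satisfying these conditions. If $q\ge2$, then $q+1$ binary outcomes are adequate whenever every $q$ of their loading vectors are linearly independent. A design in which each ordinal outcome measures one trait is never adequate. For $q\ge2$, it becomes adequate after adding a single binary outcome that loads on every trait.

The construction behind Theorem 2 starts from a Rasch model with difficulties on a lattice. For suitable latent distributions, exchanging the latent distribution with the error distribution leaves the whole joint response distribution unchanged at every covariate value.

The last assumption of Theorem 1(b) cannot be dropped. Suppose that the outcomes are ordinal, $O$ and $e$ are bounded, and the error densities are constant on a long enough interval. The response probabilities then depend on $e$ only through its moments of order at most $p$.

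### 3.2. Models with random effects

Condition 2 excludes latent variables that do not depend on covariates. To include them, we now consider *linear* representations, for which $\mu(Z)=\gamma Z$ and $Z\in\mathbb R^m$. Write $B=\alpha\gamma=(b_1,\dots,b_p)'$. When variances exist, put

$$\Omega=\operatorname{Cov}(e),\qquad \Psi=\operatorname{Cov}(\varepsilon),\qquad L=\alpha\Omega\alpha',\qquad \Sigma=L+\Psi .$$

**Theorem 3.** *Suppose that the true representation is linear and satisfies condition 1, that $Z$ has a positive density on $\mathbb R^m$, and that $2\le m\le q\le p$. Put $d=p-q$.*

*(a) If*

$$d(d+1)/2+md>p, \tag{3.1}$$

*then the following holds for Lebesgue almost every $(\alpha,\gamma,\Omega,\Psi)$, whatever the distributions with these covariance matrices. Every equivalent linear representation with $\tilde q\le q$ has $\tilde q=q$ and, after a change (2.2), the same $(\alpha,\gamma,\Omega,\Psi)$.*

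*(b) If $d(d+1)/2+md<p$, that conclusion fails for almost every parameter value, even among normal representations.*

*(c) Let $p\ge3$, and let $e$ have independent, nondegenerate, non-normal coordinates. For almost every $(\alpha,\gamma)$, every equivalent linear representation with $\tilde q\le q$ and independent coordinates of $\tilde e$ has $\tilde q=q$. It has the same $\alpha$ and $\gamma$, up to the order and scales of the latent variables and the units of the $U_j$. Inequality (3.1) is not needed.*

Setting $m=0$ in (3.1) gives the strict Ledermann bound, under which Bekker & ten Berge (1997) proved generic identification from an observed covariance matrix. For nine outcomes, that bound allows five factors. Nine binary outcomes with unknown links allow six latent variables when $m=2$, and seven when $m=4$.

Part (c) covers $q=p$, the starting model in the application of Zhou *et al.* (2014), without a triangular constraint on $\alpha$. The restriction $m\ge2$ matters: Theorem 2 with $q=m=1$ shows that one covariate need not identify $\Sigma$.

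## 4 Selection and estimation

We continue with the linear model and $n$ independent subjects. Let

$$q=\operatorname{rank}[B,L],\qquad r=\operatorname{rank}B,\qquad s=\operatorname{rank}L.$$

Under the assumptions of Section 5, this $q$ is the number of latent variables. The column spaces of $B$ and $L$ intersect in dimension $r+s-q$. In a basis adapted to these spaces there are $q-s$ manifest variables, whose disturbances are constant, and $q-r$ random effects, whose regression coefficients vanish. The remaining $r+s-q$ variables are latent variables in the strict sense.

### 4.1. Minimum distance estimation

Choose units such that $\|b_j\|=1$. Fix $y_j$ with $0<\Pr(Y_j\le y_j)<1$, and let $Y_j^*=I(Y_j\le y_j)$. Then $Y_j^*=I(b_j'Z\le W_j)$, where $W$ is a constant vector minus $\alpha e+\varepsilon$. Hence $\operatorname{Cov}(W)=\Sigma$.

Let $\theta=(B,\nu)$ range over all matrices with unit rows and all probability measures on $\mathbb R^p$. For $S\subset\{1,\dots,p\}$, put $\pi_S(z;\theta)=\nu\{w:b_j'z\le w_j,\ j\in S\}$, and define

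$$M_n(\theta)=\max_S\sup_{t\in\mathbb R^m}\Big|\frac1n\sum_{i=1}^nI(Z_i\le t)\Big\{\prod_{j\in S}Y_{ij}^*-\pi_S(Z_i;\theta)\Big\}\Big|. \tag{4.1}$$

Integrated moment restrictions of this kind are standard (Domínguez & Lobato, 2004). Let $\hat\theta=(\hat B,\hat\nu)$ minimize (4.1) to within $1/n$.

Fix a smooth compactly supported function $\chi:\mathbb R\to[0,1]$ equal to 1 on $[-1,1]$. Put $a_n=(\log n)^2$ and $\chi_n(w)=w\chi(w/a_n)$. Let $\hat\Sigma$ be the covariance matrix of $\{\chi_n(W_j)\}_{j\le p}$ under $\hat\nu$.

### 4.2. Selection of latent variables and covariates

Let $\mathcal M(u,v)$ consist of the pairs $(B^*,L^*+\Psi^*)$ in which $L^*$ is positive semidefinite, $\Psi^*$ is diagonal and nonnegative, $\operatorname{rank}[B^*,L^*]\le u$ and $\operatorname{rank}L^*\le v$. Put $\tau_n=n^{-1/3}$.

Take $(\hat q,\hat s)$ to be the lexicographically smallest pair for which $\mathcal M(u,v)$ is within Euclidean distance $\tau_n$ of $(\hat B,\hat\Sigma)$. Let $\hat L$ be a matrix $L^*$ belonging to a nearest point. Let $\hat r$ be the number of singular values of $\hat B$ above $\tau_n$. Select the covariates whose columns in $\hat B$ have norm above $\tau_n$.

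If $\hat r=\hat q$, we also estimate the distributions. We minimize (4.1) again to within $1/n$, subject to two restrictions. The rank of $B$ is at most $\hat q$. The measure $\nu$ is the law of $-\zeta-\varepsilon^*$, where $\zeta$ lies in the column space of $B$ and $\zeta,\varepsilon_1^*,\dots,\varepsilon_p^*$ are independent.

## 5 Large sample properties

Condition 4 requires a linear regression, covariates with full support and no proportional rows in $B$. Condition 5 requires exponential moments of the disturbances and a smooth covariate density with polynomial tails, such as a multivariate $t$ density. The procedure does not use this density. Condition 6 is a row deletion condition in the style of Anderson & Rubin (1956), and it allows all three types of variable to occur together.

**Theorem 4.** *Assume conditions 1, 4 and 5. The following statements hold under condition 6. They also hold for almost every parameter value in the setting of Theorem 3(a).*

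*(a) $\|\hat B-B\|=O_p(n^{-1/2})$ and, for some constant $C$,*

$$\|\hat\Sigma-\Sigma\|+\|\hat L-L\|=O_p\{n^{-1/2}(\log n)^C\}.$$

*(b) With probability tending to one, $(\hat q,\hat r,\hat s)=(q,r,s)$ and the selected covariates are exactly those with nonzero columns in $\gamma$.*

*(c) If $r=q$, the fitted laws of $\zeta$ and $\varepsilon_j^*$ converge weakly in probability, after translation, to the laws of $\alpha e$ and $\varepsilon_j$.*

Any normalization of $(\alpha,\gamma,\Omega)$ that is a smooth function of $(B,L)$ near the true value inherits the second rate in (a). Thresholding at $\tau_n$ then recovers its zero pattern.

## 6 Discussion

For adequate designs, covariate variation can replace parametric assumptions on both the latent distribution and the links. Outcomes with cross-loadings are often removed from questionnaires, yet with ordinal outcomes they are what guarantees identification.

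The results need continuously distributed covariates that are independent of the disturbances. Theorem 2 is a worst-case statement, and we have not classified the individual distributions at which an inadequate design fails. Theorem 3 does not settle equality in (3.1). Theorem 4 gives rates but no limiting distributions, and we have not studied the computation of the minimizer of (4.1).

## Appendix

### A.1 Notation

Let $c_j(y)=\sup\{u:g_j(u)\le y\}\in[-\infty,\infty]$. Then $Y_j\le y$ if and only if $U_j\le c_j(y)$, and $c_j$ determines $g_j$. Fix $y_j$ with $c_j(y_j)$ finite. Put $V=\alpha e+\varepsilon$, and let $H_j$ be the distribution function of $V_j$. Let $\phi$ and $\phi_j$ be the characteristic functions of $e$ and $\varepsilon_j$. A *basis* is a set $I$ of $q$ outcomes for which the submatrix $\alpha_I$ is nonsingular.

### A.2 Conditions

(1) Each outcome is ordinal or continuous. Each $\varepsilon_j$ has a distribution function that is continuous and strictly increasing on $\mathbb R$.

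(2) The matrix $\alpha$ has rank $q$ and no zero row. The law of $\mu(Z)$ has the same null sets as Lebesgue measure restricted to a connected open set $O\subset\mathbb R^q$.

(3) None of $\phi,\phi_1,\dots,\phi_p$ vanishes on a nonempty open set.

(4) $\mu(Z)=\gamma Z$, and $Z$ has a positive density $f$ on $\mathbb R^m$. Any two rows of $B$ are linearly independent.

(5) $E\exp\{c(\|e\|+\|\varepsilon\|)\}<\infty$ for some $c>0$. The function $1/f$ and its partial derivatives up to order $m$ are continuous and grow at most polynomially.

(6) For each $j$, the matrix $[B,\Sigma]$ has a nonsingular $q\times q$ submatrix that avoids row $j$, column $j$ of $\Sigma$ and the diagonal of $\Sigma$, where $q$ is the dimension of $\xi$.

Condition 1 makes every $H_j$ continuous and strictly increasing. Condition 3 holds when there are exponential moments, since the characteristic functions are then real analytic. If $\gamma$ has rank $q$ and condition 4 holds, adequacy implies condition 6, using columns of $B$ alone.

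### A.3 Proof of Theorem 1

*Step 1: the competing indices.* Let $K_j$ be the quantile function of $\tilde H_j$ composed with $H_j$. It is finite and nondecreasing. If $c_j(y)$ is finite, equivalence gives

$$\tilde H_j\{\tilde c_j(y)-\tilde\alpha_j'\tilde\mu(Z)\}=H_j\{c_j(y)-\alpha_j'\mu(Z)\}\quad\text{a.s.}$$

The right side lies in $(0,1)$, so $\tilde c_j(y)$ is finite. The right side also has no atoms, so it almost surely avoids the countably many values that $\tilde H_j$ takes more than once. Hence

$$\tilde c_j(y)-\tilde\alpha_j'\tilde\mu(Z)=K_j\{c_j(y)-\alpha_j'\mu(Z)\}\quad\text{a.s.} \tag{A.1}$$

In particular, $\tilde H_j\circ K_j=H_j$ almost everywhere on the interval $c_j(y)-\alpha_j'O$, so $K_j$ is strictly increasing there. Taking $y=y_j$, we obtain

$$\tilde\alpha_j'\tilde\mu(Z)=h_j\{\alpha_j'\mu(Z)\}\quad\text{a.s.}, \tag{A.2}$$

with $h_j$ strictly increasing on the interval $\alpha_j'O$.

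Let $I$ be a basis. If $v'\tilde\alpha_I=0$, then $\sum_{i\in I}v_ih_i(t_i)=0$ for almost every $t$ in an open box, which forces $v=0$. Thus $\tilde q=q$ and $\tilde\alpha_I$ is nonsingular. For every $j$ there are consequently constants $v_{ji}$ such that

$$h_j(\alpha_j'x)=\sum_{i\in I}v_{ji}h_i(\alpha_i'x)\quad\text{for a.e. }x\in O. \tag{A.3}$$

*Step 2: proof of (a).* Suppose that the cluster of $j$ is not isolated. We can then choose $I$ outside that cluster. In the expansion $\alpha_j=\sum_{i\in I}\beta_i\alpha_i$, at least two coefficients, say $\beta_k$ and $\beta_l$, are nonzero. Use the coordinates $t=\alpha_Ix$ in (A.3), and apply $\partial^2/\partial t_k\partial t_l$ in the sense of distributions. This gives $\beta_k\beta_l\ddot h_j(\beta't)=0$, where dots denote derivatives. Being monotone, $h_j$ is therefore affine on $\alpha_j'O$.

Suppose instead that outcome $j$ is continuous. Then $c_j\{g_j(c)\}=c$ for all real $c$. Equations (A.1) and (A.2) give

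$$K_j(c-t)=\tilde c_j\{g_j(c)\}-h_j(t)\quad\text{for a.e. }(c,t)\in\mathbb R\times\alpha_j'O.$$

The mixed derivative shows that $K_j$ is affine, and hence so is $h_j$.

By adequacy, the outcomes covered by these two cases contain a basis. Applying (A.2) to it gives $\tilde\mu(Z)=A\mu(Z)+a$ with $A$ invertible. For every $j$, we now have $\tilde\alpha_j'(Ax+a)=h_j(\alpha_j'x)$ almost everywhere on $O$. Therefore $A'\tilde\alpha_j$ is a positive multiple of $\alpha_j$. This proves (a).

*Step 3: the observable margins of $V$.* Apply a change (2.2) to the competitor so that $\tilde\alpha=\alpha$ and $\tilde\mu(Z)=\mu(Z)$. For each $y\in(-\infty,\infty]^p$, writing $c(y)$ for the vector of thresholds, we have

$$\Pr\{V\le c(y)-\alpha x\}=\Pr\{\tilde V\le\tilde c(y)-\alpha x\} \tag{A.4}$$

for almost every $x\in O$. Under either assumption in (b), this holds for almost every $x\in\mathbb R^q$.

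Consider a single outcome in (A.4). The infinite values of $c_j$ and $\tilde c_j$ agree. At finite values, $V_j-c_j(y)$ and $\tilde V_j-\tilde c_j(y)$ have the same law. No probability law is invariant under a nonzero translation, so $\tilde c_j-c_j$ is constant. After shifting $\tilde\varepsilon_j$ and its thresholds together, we may assume that $\tilde c_j=c_j$, and hence $\tilde g_j=g_j$.

Call a set $T$ of outcomes *visible* if it is a basis, or a basis together with one continuous outcome. For a basis $I$, the vector $\alpha_Ix$ ranges over $\mathbb R^q$. The threshold of an additional continuous outcome can be varied freely. By (A.4), the distribution functions of $V_T$ and $\tilde V_T$ agree on a dense set, and so are equal. For $t\in\mathbb R^p$ supported on a visible set, it follows that

$$\phi(\alpha't)\prod_j\phi_j(t_j)=\tilde\phi(\alpha't)\prod_j\tilde\phi_j(t_j). \tag{A.5}$$

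*Step 4: a functional equation.* By condition 3, the left side of (A.5) is nonzero on a dense open subset of $\mathbb R^T$. Every outcome belongs to a basis. Hence $\mathcal D_j=\{u:\phi_j(u)\tilde\phi_j(u)\ne0\}$ is open and dense, and it contains zero.

Define $\rho_j=\tilde\phi_j/\phi_j$ on $\mathcal D_j$, and $R(t)=\prod_j\rho_j(t_j)$ on $\mathcal D=\prod_j\mathcal D_j$. For $t\in\mathcal D$ supported on a visible set, (A.5) reads $\phi(\alpha't)=\tilde\phi(\alpha't)R(t)$.

Let $\alpha'w=0$. Consider a linear space $\mathcal L$ of pairs $(t,u)\in\mathbb R^p\times\mathbb R$ on which $t$ and $t+uw$ are each supported on a fixed visible set, and on which $\alpha't$ takes all values in $\mathbb R^q$. Then

$$R(t+uw)=R(t)\quad\text{whenever }(t,u)\in\mathcal L\text{ and }t,\ t+uw\in\mathcal D. \tag{A.6}$$

Indeed, this is immediate where $\phi(\alpha't)\ne0$. Such points are dense in $\mathcal L$, and both sides are continuous on the relatively open set in (A.6).

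We claim that, for every $j$,

$$\rho_j(v+u)=\rho_j(v)\rho_j(u)\quad\text{whenever }v,\ u,\ v+u\in\mathcal D_j. \tag{A.7}$$

First suppose that the cluster of $j$ is not isolated. Take $I,\beta,k,l$ as in Step 2, and put $T=I\cup\{j\}$. Let $w_j=1$, let $w_i=-\beta_i$ for $i\in I$, and let the other entries of $w$ be zero. Both $T\setminus\{k\}$ and $T\setminus\{l\}$ are bases. Take

$$\mathcal L=\{(t,u):t\text{ is supported on }T\setminus\{l\},\ t_k=-uw_k\}.$$

On this space, $t+uw$ is supported on $T\setminus\{k\}$.

Let $v,u$ be as in (A.7), and assume also that $-uw_k\in\mathcal D_k$ and $uw_l\in\mathcal D_l$. For $i\in T\setminus\{j,k,l\}$, choose $t_i$ in the nonempty set $\mathcal D_i\cap(\mathcal D_i-uw_i)$. Apply (A.6) with $t_j=v$ and with $t_j=0$, and divide the two equations. All other factors cancel, leaving (A.7). The extra restrictions on $u$ define a dense set, so continuity removes them.

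Now suppose that the cluster of $j$ is isolated. By adequacy, it contains some $k\ne j$ such that $j$ or $k$ is continuous. Some visible set $T$ therefore contains both. Take $w$ supported on $\{j,k\}$ with $w_j=1$ and $\alpha'w=0$, and let $\mathcal L=\mathbb R^T\times\mathbb R$. Choose $t_k\in\mathcal D_k\cap(\mathcal D_k-uw_k)$, and set the coordinates other than $j,k$ to zero. The same division proves (A.7).

*Step 5: proof of (b).* Near zero, a continuous logarithm of $\rho_j$ satisfies Cauchy's equation. Also $\rho_j(-u)=\overline{\rho_j(u)}$. Hence $\rho_j(u)=\exp(\mathrm i\delta_ju)$ near zero for some real $\delta_j$. Since $\mathcal D_j$ is dense, any of its points can be reached from zero by a finite chain in $\mathcal D_j$ with arbitrarily small steps. Equation (A.7) extends the formula along such chains. By continuity, $\tilde\phi_j(u)=\exp(\mathrm i\delta_ju)\phi_j(u)$ everywhere, so $\tilde\varepsilon_j\overset d=\varepsilon_j+\delta_j$.

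Applying (A.5) to a basis $I$ gives $\tilde e\overset d=e-x_0$, where $\alpha_Ix_0=\delta_I$. Finally, $\tilde V_j\overset d=V_j$ forces $\delta_j=\alpha_j'x_0$ for all $j$. The two shifts therefore cancel in $U$, and the representations are affinely related. ∎

### A.4 Proof of Theorem 2

An inadequate design has an isolated cluster $J$ that is either one continuous outcome or entirely ordinal. Choose coordinates such that $\alpha_j=(\lambda_j,0,\dots,0)'$ for $j\in J$ and all other rows have first entry zero. Let $\mu(Z)=Z$ have a positive density on $\mathbb R^q$.

In both representations, take the coordinates of $e$ to be independent. Let $e_2,\dots,e_q$ and the errors outside $J$ be standard normal. Given $Z$, the outcomes in $J$ are then independent of the rest, so it suffices to match their conditional law.

If $J=\{j\}$ is one continuous outcome, take centred normal $e_1$ and $\varepsilon_j/\lambda_j$. Give them variances $(1,2)$ in one representation and $(2,1)$ in the other.

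Now let $J$ be entirely ordinal. Fix $\omega>0$ and $0<\delta<1$, and put

$$\kappa(t)=t+(\delta/\omega)\sin(\omega t).$$

This is an odd increasing bijection, and $\kappa(t+b)=\kappa(t)+b$ for $b$ in the lattice $(2\pi/\omega)\mathbb Z$. Let $\eta_0$ and $\eta_j$, $j\in J$, be independent with distribution function $\Lambda(t)=1/\{1+\exp(-t)\}$. Define

$$e_1=\kappa(\eta_0),\quad\varepsilon_j=\lambda_j\eta_j;\qquad \tilde e_1=\eta_0,\quad\tilde\varepsilon_j=\lambda_j\kappa(\eta_j).$$

In both representations, cut $U_j/\lambda_j$ at the same lattice points, using different points for different outcomes.

The conditional law of $Y_J$ is determined by the probabilities of the events $\{U_j/\lambda_j>b_j,\ j\in S\}$, where $S\subset J$ and the $b_j$ are distinct lattice points. Given $\xi_1$, such an event has probability $\prod_{j\in S}\Lambda(v-b_j)$. Here $v=\xi_1$ in the first representation. In the second, $v=\kappa^{-1}(\xi_1)$, because $\kappa^{-1}(\xi_1-b_j)=\kappa^{-1}(\xi_1)-b_j$.

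Partial fractions in the variable $\exp(-v)$ give constants $C_{S,j}$ such that

$$\prod_{j\in S}\Lambda(v-b_j)=\sum_{j\in S}C_{S,j}\Lambda(v-b_j)\quad\text{for all }v.$$

In both representations, each joint probability given $Z$ is thus the same linear combination of marginal probabilities. The marginal probabilities agree, since $\kappa(\eta_0)+\eta_j\overset d=\eta_0+\kappa(\eta_j)$. The representations are therefore equivalent.

All the variables have positive densities and exponential moments, so conditions 1–3 hold. The logistic characteristic function $\pi\omega/\sinh(\pi\omega)$ has negative derivative for $\omega>0$. Hence $E\{\eta_0\sin(\omega\eta_0)\}>0$, and $\operatorname{Var}\kappa(\eta_0)>\operatorname{Var}\eta_0$.

In either construction, $\tilde\mu=\mu$ would force $A$ in (2.2) to be the identity. This is incompatible with the different variances of $e_1$ and $\tilde e_1$. ∎

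### A.5 Proof of Theorem 3

Condition 4 holds for almost every $(\alpha,\gamma)$. The derivation of (A.2) used only condition 1 and a positive density of $\alpha_j'\mu(Z)$ on an interval. Thus $\tilde b_j'z=h_j(b_j'z)$ almost everywhere, and $\tilde b_j$ is a positive multiple of $b_j$. Rescale the competitor so that $\tilde B=B$.

For $j\ne l$, the pair $(b_j'Z,b_l'Z)$ has a positive density on $\mathbb R^2$. As in Step 3 above, after translation,

$$(\tilde V_j,\tilde V_l)\overset d=(V_j,V_l)\quad\text{for all }j\ne l. \tag{A.8}$$

*Part (a).* Independent summands of a variable with finite variance have finite variance. By (A.8), the competitor therefore has the same value of the polynomial map

$$F(\alpha,\gamma,\Omega,\Psi)=(\alpha\gamma,\ \alpha\Omega\alpha'+\Psi),$$

after padding it with zeros if necessary. We define $F$ for all symmetric $\Omega$ and diagonal $\Psi$, and write $\vartheta$ for its argument. The following tangent space argument is of the kind used for tensors by Chiantini & Ottaviani (2012).

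The Zariski closure of the image of $F$ is irreducible, and its dimension is the maximal rank of $dF$. For $\vartheta$ outside a proper algebraic set, $F(\vartheta)$ is a nonsingular point of this variety, with tangent space equal to the image of $dF_\vartheta$. If $F(\tilde\vartheta)=F(\vartheta)$, differentiating the equations of the variety shows that the image of $dF_{\tilde\vartheta}$ lies in that tangent space. Any linear functional that annihilates $dF_\vartheta$ thus annihilates $dF_{\tilde\vartheta}$ as well.

Write such a functional as $\operatorname{tr}(N'B)+\operatorname{tr}(X\Sigma)$, with $X$ symmetric. Differentiation in $\alpha$ gives

$$N\gamma'+2X\alpha\Omega=0. \tag{A.9}$$

Multiplying on the right by $\alpha'$ yields $NB'+2X(\Sigma-\Psi)=0$. The same equation holds with $\tilde\Psi$, so

$$X(\Psi-\tilde\Psi)=0. \tag{A.10}$$

The map $F$ is constant on the $q^2$-dimensional orbits $(\alpha A^{-1},A\gamma,A\Omega A',\Psi)$. The space of annihilating functionals therefore has dimension at least

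$$pm+\frac{p(p+1)}2-\Big\{pq-q^2+qm+\frac{q(q+1)}2+p\Big\}=\frac{d(d+1)}2+md-p>0. \tag{A.11}$$

A nonzero annihilating functional has $X\ne0$, by (A.9) and because $\gamma$ generically has rank $m$.

For each $j$, consider the property that some annihilating functional has a nonzero $j$th column of $X$. It compares the ranks of two linear systems whose coefficients are polynomial in $\vartheta$. Hence it either holds generically or fails generically. By symmetry among the outcomes, the alternative is the same for every $j$. Since some column is nonzero, the property holds generically for all $j$.

Equation (A.10) now gives $\tilde\Psi=\Psi$, and so $\tilde L=L$. As $L$ has rank $q$, we obtain $\tilde q=q$, and $\tilde\alpha$ has the same column space as $\alpha$. A change of basis makes $\alpha$, $\gamma$ and $\Omega$ agree.

*Part (b).* Normalize the first $q$ rows of $\alpha$ to the identity. By the count in (A.11), the domain of $F$ now has larger dimension than its target. Off a proper algebraic set, $dF$ has locally constant rank, so the fibres have positive dimension. Nearby points of a fibre have positive definite $\Omega$ and $\Psi$, and they define equivalent normal representations. Distinct points have the same $B$ but different $\Psi$, so no change (2.2) relates them.

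*Part (c).* We use Theorem 10.3.1 of Kagan *et al.* (1973). Suppose that a random vector has, up to translation, two representations as a matrix times a vector of independent nondegenerate variables, each matrix having pairwise non-proportional nonzero columns. The theorem states that a column of the first matrix that is proportional to no column of the second belongs to a normal variable.

Apply this to (A.8), after deleting degenerate terms and merging proportional columns in the competitor. Generically, the $q$ ratios $\alpha_{lk}/\alpha_{jk}$, $k\le q$, are finite, nonzero and distinct. Each must occur in a column of $\tilde\alpha$, since the errors contribute only the coordinate directions. Hence $\tilde q=q$, and the two sets of ratios coincide for every pair $(j,l)$.

Fix a column of $\tilde\alpha$. For distinct $1,j,l$, let its ratios on the pairs $(1,j)$, $(j,l)$ and $(l,1)$ match columns $k_1,k_2,k_3$ of $\alpha$. The three ratios multiply to one, so

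$$\alpha_{jk_1}\alpha_{lk_2}\alpha_{1k_3}=\alpha_{1k_1}\alpha_{jk_2}\alpha_{lk_3}.$$

Off a proper algebraic set, this forces $k_1=k_2=k_3$. The whole column is therefore proportional to one column of $\alpha$, and this matching is a bijection. Since $\alpha$ has rank $q$, the equation $B=\alpha\gamma$ then determines $\gamma$. ∎

### A.6 Proof of Theorem 4

*Step 1: smooth integrals.* Let $\theta_0$ be the true value, and let $M$ be (4.1) with sample means replaced by expectations. Each function $I(z\le t)\pi_S(z;\theta)$ is a mixture of indicators of intersections of at most $m+p$ half-spaces. These intersections form a Vapnik–Chervonenkis class, as do the events $\{Z\le t,\ Y_j^*=1,\ j\in S\}$. Empirical probabilities converge uniformly at rate $n^{-1/2}$ over such classes (van der Vaart & Wellner, 1996). Hence $\sup_\theta|M_n-M|=O_p(n^{-1/2})$. As $M(\theta_0)=0$, we obtain $M(\hat\theta)=O_p(n^{-1/2})$.

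For smooth compactly supported $\psi$, write

$$(\psi/f)(z)=(-1)^m\int_{t\ge z}\partial_1\cdots\partial_m(\psi/f)(t)\,dt.$$

Fubini's theorem then gives

$$\Big|\int\psi(z)\{\pi_S(z;\theta)-\pi_S(z;\theta_0)\}\,dz\Big|\le M(\theta)\,\|\partial_1\cdots\partial_m(\psi/f)\|_1. \tag{A.12}$$

*Step 2: the rate for $\hat B$.* Fix such a function $\psi\ge0$, not identically zero. For a unit vector $b$, the integral of $\nabla\psi$ over $\{z:b'z\le w\}$ equals $b$ times the integral of $\psi$ over the hyperplane $b'z=w$. Consequently

$$\int\nabla\psi(z)\,\pi_{\{j\}}(z;\theta)\,dz=\ell_j(\theta)\,b_j,\qquad \ell_j(\theta)\ge0.$$

We have $\ell_j(\theta_0)>0$ because $W_j$ has full support. By (A.12), $\ell_j(\hat\theta)\hat b_j-\ell_j(\theta_0)b_j=O_p(n^{-1/2})$. Normalizing the two vectors gives the rate for $\hat B$.

*Step 3: the rate for $\hat\Sigma$.* Fix $j\ne l$. Let the columns of a fixed matrix $G$ complete the true $b_j,b_l$ to a basis of $\mathbb R^m$. Let $\psi_0$ be a smooth compactly supported density on $\mathbb R^{m-2}$. Omit both if $m=2$. For $B$ near its true value, put

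$$\psi_B(z)=|\det(b_j,b_l,G)|\,\dot\chi_n(b_j'z)\,\dot\chi_n(b_l'z)\,\psi_0(G'z).$$

A linear change of variables gives

$$\int\psi_B(z)\pi_{\{j,l\}}(z;\theta)\,dz=\int\chi_n(w_j)\chi_n(w_l)\,d\nu(w).$$

The function $\psi_B$ is supported in a ball of radius $O(a_n)$. Its derivatives in $z$ up to order $m$, and its first derivatives in $B$, are bounded by a fixed power of $a_n$. By (A.12), the integrals for $\hat\theta$ and $\theta_0$ differ by at most

$$M(\hat\theta)\|\partial_1\cdots\partial_m(\psi_{\hat B}/f)\|_1+\|\psi_{\hat B}-\psi_B\|_1=O_p(n^{-1/2}a_n^{C_1})$$

for some $C_1$, where we used condition 5 and Step 2. The same argument with one index handles the integrals of $\chi_n(w_j)$ and $\chi_n(w_j)^2$. Exponential moments make the truncation bias $o(n^{-1/2})$. This proves the rate for $\hat\Sigma$.

*Step 4: selection.* The pair $(B,\Sigma)$ has only one decomposition $\Sigma=L^*+\Psi^*$ with $\operatorname{rank}[B,L^*]\le q$. In the generic setting, this was shown in A.5. Under condition 6, border the given submatrix of $[B,L^*]$ by row $j$ and by column $j$ of $L^*$. The resulting determinant is zero. This expresses $L^*_{jj}$ as a rational function of $B$ and the off-diagonal entries of $\Sigma$, with nonzero denominator. In both cases, $\operatorname{rank}[B,L]=q$.

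Each set $\mathcal M(u,v)$ is closed, since a bound on $L^*+\Psi^*$ bounds both positive semidefinite summands. The true pair lies in $\mathcal M(q,s)$. By uniqueness, it has positive distance from every $\mathcal M(u,v)$ with $(u,v)$ lexicographically smaller than $(q,s)$. The estimation error is $o_p(\tau_n)$ and $\tau_n\to0$, so $(\hat q,\hat s)=(q,s)$ with probability tending to one. The claims about $\hat r$ and the covariates follow from Step 2, because $B$ and $\gamma$ have the same zero columns. This proves (b).

*Step 5: the rate for $\hat L$.* On the event of correct selection, the nearest point is within twice the estimation error of $(B,\Sigma)$. Compactness and uniqueness give $\hat L\to L$ in probability. Under condition 6, the rational formula of Step 4 also applies at the nearest point, and it gives the stated rate.

In the generic setting, the triples $(B^*,L^*,\Psi^*)$ near the true one with $\operatorname{rank}[B^*,L^*]\le q$ form a smooth manifold. The map to $(B^*,L^*+\Psi^*)$ is an immersion off a null set. Otherwise the constant rank theorem would give nontrivial fibres on an open set, contrary to A.5. An immersion has a locally Lipschitz inverse on its image, which completes (a).

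*Step 6: the distributions.* If $r=q=\hat q$, the true value belongs to the restricted class of Section 4.2. Thus $M$ at the restricted minimizer tends to zero in probability. It suffices to consider a deterministic sequence $\theta_n=(B_n,\nu_n)$ in that class with $M(\theta_n)\to0$.

Step 2 gives $B_n\to B$. Step 3, applied to fixed test functions, gives weak convergence of the margins of $\nu_n$ to the true margins. If sums of two independent variables are tight, each summand is tight after subtracting its median. Fix a basis $I$, and move a constant vector in the column space of $B_n$ from $\zeta_n$ to $\varepsilon_n^*$ so that the coordinates $\zeta_{n,I}$ have median zero. These coordinates determine $\zeta_n$ through a bounded sequence of linear maps. Hence both $\zeta_n$ and $\varepsilon_n^*$ are tight.

Along any weakly convergent subsequence, $\pi_S(z;\theta_n)$ converges to the response probability of the limit for almost every $z$. The limit has $M=0$, so it is an equivalent representation of $Y^*$ with $q$ latent variables. The design of $Y^*$ is adequate: the rows of $\alpha$ are pairwise non-proportional, and deleting any one preserves the rank. Conditions 1–3 hold with $O=\mathbb R^q$. By Theorem 1 and the normalization $\|b_j\|=1$, the limiting laws are translates of those of $\alpha e$ and $\varepsilon_j$. This proves (c). ∎
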